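# Compressed Decentralized Federated Learning: The Exact Stability Threshold and a Sharp Limit on the Communication Saved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning with compressed communication (C-DFL) alternates local updates with compressed gossip. Its published guarantee uses a consensus step size that is about a thousand times smaller than the one in its experiments. We determine exactly how far that guarantee can be improved for random sparsification and randomized gossip. On every connected network there is an explicit threshold $\gamma^*$ for the consensus step size. With small learning rates, C-DFL converges in mean square below it and diverges above it. Let $\delta$ be the compression ratio, $\alpha=\delta/(2-\delta)$, and $\beta$ the largest Laplacian eigenvalue. We prove that $2\alpha<\gamma^*\beta\le\min\{4\alpha,2/\alpha\}$ and that both bounds are sharp. When the spectral gap $\rho$ is small relative to $\beta$, the optimal consensus rate is $(2+o(1))\gamma^*\rho$. In this regime, compression beats optimally tuned uncompressed gossip by a factor of at most $\sqrt2$ per step and at most $1+1/\sqrt2$ per transmitted coordinate. Hypercubes attain both factors asymptotically, so dropping messages at random can even reduce the number of steps.

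**Index Terms.** Compressed communication, decentralized federated learning, lower bounds, mean-square stability.

## I. Introduction

In decentralized federated learning (DFL), nodes train a common model by taking local gradient steps and averaging with their neighbors. Liu, Chen and Zhang [1] studied the balance between these two operations, using $\tau_1$ local updates and $\tau_2$ communication steps per round. To reduce the cost of the latter, they proposed C-DFL, whose communication stage is the CHOCO-G scheme of Koloskova, Stich and Jaggi [2].

The analysis of C-DFL inherits from [2] a consensus step size $\gamma$ of order $\rho^2\delta$ and a consensus rate $p=\rho^2\delta/82$. On the ten-node ring of [1], the prescribed $\gamma$ is about $10^{-3}$, whereas the experiments use $\gamma=1$.

Later work improved the sufficient conditions. Rates of order $\rho\delta$ are known for schemes of this kind [3], [4], and we do not claim that order as new. Compressed gossip was combined with momentum in [5] and revisited for online learning in [6], [7]. Order-level lower bounds for classes of algorithms with compressed or limited communication appear in [8]–[10]. Tight analyses of error feedback with a server appear in [11].

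Our starting tool comes from control theory. The mean-square small gain theorem [12], [13] expresses stability under multiplicative noise through the spectral radius of a matrix of squared responses. Mean-square thresholds have been studied for other consensus protocols with unreliable links [14], [15]. We borrow this criterion and prove the form that we need. The new steps are to evaluate the matrix in closed form for CHOCO-G and to bound it sharply over all networks.

To our knowledge, the largest admissible step size, the best rate, and the largest possible saving of C-DFL were not known. Our contributions are the following.

- **Exact threshold:** We give the stability threshold $\gamma^*$ on every network and locate it within a factor of two using only $\delta$ and $\beta$. Both ends of this range are sharp for every $\delta$.
- **Convergence and divergence of C-DFL:** The same threshold governs the learning algorithm on all smooth strongly convex objectives, for all $\tau_1$ and $\tau_2$.
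- **Limit of communication efficiency:** We find the optimal consensus rate with its leading constant, a tight lower bound on local drift, and the sharp factors $\sqrt2$ and $1+1/\sqrt2$.

Section II gives the model and Section III the threshold. Section IV treats the learning algorithm, and Section V its communication efficiency. Section VI revisits the ring of [1], and Section VII concludes. Complete proofs are in the appendices.

### A. Notations

The vector $\mathbf 1\in\mathbb R^N$ has all entries one, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\circ$ for the entrywise product. Column $i$ of a matrix $\mathbf Z$ is $\mathbf z^{(i)}$.

## II. System Model

There are $N\ge2$ nodes with losses $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1N\sum_iF_i$. The mixing matrix $\mathbf C$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. The Laplacian $\mathbf W=\mathbf I-\mathbf C$ has orthonormal eigenvectors $\mathbf v_m$ and eigenvalues
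$$0=\omega_1<\omega_2\le\dots\le\omega_N.$$
Put $\rho=\omega_2$ and $\beta=\omega_N$. This $\rho$ is at least the spectral gap used in [1], and equals it when $\rho+\beta\le2$.

Node $i$ holds a model $\mathbf w^{(i)}$ and a public copy $\hat{\mathbf w}^{(i)}$. These are the columns of $\mathbf X,\hat{\mathbf X}\in\mathbb R^{d\times N}$. Initially $\mathbf X=\mathbf w_0\mathbf 1^\top$ and $\hat{\mathbf X}=\mathbf 0$. Round $k=0,1,\dots$ of C-DFL has two stages.

**Local update:** Each node takes $\tau_1$ stochastic gradient steps on its model with learning rate $\eta_k$.

**Inter-node communication:** The nodes repeat the following step $\tau_2$ times, with $Q$ applied to each column:
$$\mathbf X^+=\mathbf X-\gamma\hat{\mathbf X}\mathbf W,\qquad \hat{\mathbf X}^+=\hat{\mathbf X}+Q(\mathbf X^+-\hat{\mathbf X}).\tag{1}$$
We allow every $\gamma>0$, whereas [1] takes $\gamma\le1$.

**Assumption 1 (Compression operator).** Each call of $Q$ uses fresh independent randomness, and for some $\delta\in(0,1)$,
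$$\mathbb E\,Q(\mathbf x)=\delta\mathbf x,\qquad \mathbb E\|Q(\mathbf x)\|^2=\delta\|\mathbf x\|^2.\tag{2}$$

Then $\mathbb E\|Q(\mathbf x)-\mathbf x\|^2=(1-\delta)\|\mathbf x\|^2$, so $\delta$ is the compression ratio of [1]. Random sparsification and randomized gossip satisfy (2), and both transmit a fraction $\delta$ of the coordinates on average.

The rescaled unbiased estimators and random quantizers of [1] satisfy (2) with "$\le$" in the second relation. All our upper bounds on errors hold for them with the same proofs. Among the operators listed in [1], only $\mathrm{top}_k$ is not covered.

Following [1], [2], we measure the consensus error by
$$e=\|\mathbf X(\mathbf I-\mathbf J)\|_{\rm F}^2+\|\mathbf X-\hat{\mathbf X}\|_{\rm F}^2.$$
Throughout, $\alpha=\delta/(2-\delta)\in(0,1)$.

## III. Stability Threshold of Compressed Communication

### A. Motivation

Compression has two opposite effects on (1). First, the public copies lag behind the models. In expectation this produces a second-order diffusion [16] with momentum $1-\delta$. It is stable for $\gamma\beta<2/\alpha$, which is a larger range than the range $\gamma\beta<2$ of uncompressed gossip.

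Second, each message creates noise proportional to its size. This noise enlarges later messages throughout the network. The threshold is the point at which this feedback has gain one.

### B. The Threshold

For $a,b\in[0,2/\alpha)$ define
$$\phi(a,b)=\frac{(a+b)^2}{4\alpha(a+b)+(a-b)^2},\qquad \Psi(x)=1+\frac{1+\alpha}{2}\cdot\frac{x-1}{1-\alpha^2x},\tag{3}$$
with $\phi(0,0)=0$. Note that $\phi(a,b)\le(a+b)/(4\alpha)<\alpha^{-2}$. On $[0,\alpha^{-2})$ the function $\Psi$ is increasing and convex, with $\Psi(0)=(1-\alpha)/2$ and $\Psi(1)=1$.

For $\gamma\beta<2/\alpha$, let $\Lambda(\gamma)$ be the largest eigenvalue of the $N\times N$ matrix
$$\mathbf M=\sum_{m,n=1}^N\Psi\big(\phi(\gamma\omega_m,\gamma\omega_n)\big)\,(\mathbf v_m\circ\mathbf v_n)(\mathbf v_m\circ\mathbf v_n)^\top.\tag{4}$$

**Proposition 1 (Exact threshold).** *Under Assumption 1, the following hold.*

*1) For every $\gamma>0$ there are a number $R(\gamma)>0$ and a quadratic form $\Phi$, bounded above and below by positive multiples of $e$, such that*
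$$\mathbb E\big[\Phi(\mathbf X^+,\hat{\mathbf X}^+)\mid\mathbf X,\hat{\mathbf X}\big]=R(\gamma)\,\Phi(\mathbf X,\hat{\mathbf X}).\tag{5}$$
*Hence $t$ communication steps give $\mathbb Ee_t=\Theta(R(\gamma)^te_0)$ from every initial state, with constants independent of $t$.*

*2) The equation $\Lambda(\gamma)=1$ has a unique solution $\gamma^*\in(0,2/(\alpha\beta))$, and $R(\gamma)-1$ has the sign of $\gamma-\gamma^*$.*

*Proof outline.* We sum the squared future responses to one unit of compression noise, discounted by a factor $R$. A suitable $R$ gives the resulting matrix Perron eigenvalue one, and its Perron vector defines $\Phi$. Without discounting, the sum equals (4). See Appendix A. ∎

**Proposition 2 (Bounds for every network).** *Under Assumption 1,*
$$2\alpha<\gamma^*\beta\le\min\{4\alpha,\,2/\alpha\}.\tag{6}$$

*Proof outline.* The lower bound follows from $\phi\le\gamma\beta/(2\alpha)$. For the upper bound, convexity reduces the quadratic form of $\mathbf M$ to two sums over edges. We test it on the absolute value of $\mathbf v_N$, or on the endpoints of the heaviest edge. See Appendix B. ∎

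The spectral gap does not appear in (6). The factor $\rho^2$ in the step size of [1] is therefore unnecessary, while the factor $\delta$ is necessary on every network.

### C. Special Cases

Call the network *transitive* if the permutations preserving $\mathbf C$ act transitively on the nodes.

**Corollary 1.** *On a transitive network, $\gamma^*$ is the unique solution in $(0,2/(\alpha\beta))$ of*
$$\frac1N\sum_{m=1}^N\frac1{1-\alpha\gamma\omega_m/2}=\frac1{1-\alpha^2}.\tag{7}$$

*Proof.* The matrix $\mathbf M$ is entrywise nonnegative by Appendix A, and it has equal row sums by symmetry. Thus
$$\Lambda=\frac{\mathbf 1^\top\mathbf M\mathbf 1}{N}=\frac1N\sum_m\Psi\Big(\frac{\gamma\omega_m}{2\alpha}\Big).$$
Now use $\Psi(x)-1=\frac{1+\alpha}{2\alpha^2}\big(\frac{1-\alpha^2}{1-\alpha^2x}-1\big)$. ∎

The left side of (7) increases with $\gamma$. We can therefore find limits of $\gamma^*\beta$ by letting $N\to\infty$ with $\gamma\beta<2/\alpha$ fixed.

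*1) Complete graphs.* For $\mathbf C=\mathbf J$, the left side tends to $(1-\alpha\gamma\beta/2)^{-1}$. Hence $\gamma^*\beta\to2\alpha$.

*2) Hypercubes.* In dimension $n$ with equal edge weights, the numbers $\omega_m/\beta$ have the distribution $\mathrm{Bin}(n,\frac12)/n$, and $\rho/\beta=1/n$. The left side tends to $(1-\alpha\gamma\beta/4)^{-1}$. Hence $\gamma^*\beta\to\min\{4\alpha,2/\alpha\}$.

*3) Rings.* For even $N$ and equal edge weights, the numbers $\omega_m/\beta$ are $\sin^2(\pi j/N)$, $0\le j<N$. The left side tends to $(1-\alpha\gamma\beta/2)^{-1/2}$. Hence $\gamma^*\beta\to2\alpha(2-\alpha^2)$.

The first two cases show that both bounds in (6) are sharp for every $\delta$.

**Remark 1 (Impact of shared randomness).** Suppose instead that all nodes use the same random mask or coin. Then the eigendirections evolve separately, and the argument of Appendix A applies to each with the scalar gain $\Psi(\gamma\omega_m/2\alpha)$. The threshold is exactly $2\alpha/\beta$. Independent randomness therefore always gives a larger threshold, by a factor of at most two.

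## IV. Convergence Analysis of C-DFL

**Assumption 2.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex. Given the past, the stochastic gradients of the nodes are independent, are unbiased for $\nabla F_i$, and have variance at most $\sigma^2$.

No bound on the gradients or on the differences between the $F_i$ is assumed. Let $\mathbf w^*$ minimize $F$, and measure the error by $\frac1N\sum_i\mathbb E\|\mathbf w^{(i)}-\mathbf w^*\|^2$.

**Proposition 3 (Convergence and divergence).** *Let Assumptions 1 and 2 hold, and fix any $\tau_1,\tau_2\ge1$.*

*1) If $\gamma<\gamma^*$ and $\eta_k=\frac4{\mu\tau_1(k+k_0)}$ with $k_0\ge1$, then the error after $K$ rounds is at most*
$$\frac{11\sigma^2}{\mu^2N\tau_1K}+\mathcal O(K^{-2}).$$
*The hidden constant may depend on all parameters other than $K$.*

*2) If $\gamma>\gamma^*$ and $\mathbf w_0\ne\mathbf 0$, then there is $\bar\eta>0$ with the following property. For all learning rates $\eta_k\in[0,\bar\eta]$, the largest error during the first $K$ rounds grows exponentially in $K$.*

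*Proof outline.* A communication stage multiplies $\mathbb E\Phi$ by exactly $R(\gamma)^{\tau_2}$, and a local stage is a perturbation of order $\eta_k$. Below the threshold we couple this with the usual recursion for local SGD [17]. Above it, the perturbation is too small to stop the growth. See Appendix C. ∎

**Remark 2 (Impact of $\tau_1,\tau_2$).** Neither frequency moves the threshold. Above it, each extra communication step multiplies $\mathbb E\Phi$ by $R(\gamma)>1$. The benefit of a large $\tau_2$ described in [1] thus requires $\gamma<\gamma^*$.

## V. The Limit of Communication Efficiency

### A. Optimal Consensus Rate

Let $p^*=\sup_{\gamma>0}(1-R(\gamma))$. By Proposition 1, any guarantee of the form $\mathbb Ee_t\le c(1-p)^te_0$ has $p\le p^*$, and every $p<p^*$ can be guaranteed. So $p^*$ is the best possible replacement for $\rho^2\delta/82$.

**Proposition 4 (Optimal rate).** *Under Assumption 1, $p^*\le4\gamma^*\rho\le16\delta\rho/\beta$. For fixed $\delta$, uniformly over networks as $\rho/\beta\to0$,*
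$$p^*=(2+o(1))\,\gamma^*\rho.\tag{8}$$

*Proof outline.* The expected motion along $\mathbf v_2$ gives the upper bounds. At $\gamma=(1-\epsilon)\gamma^*$ the noise gain is at most $1-\epsilon/4$, and discounting at almost the rate of that motion changes the gain by $o(1)$. See Appendix D. ∎

Our benchmark is uncompressed gossip with the matrix $\mathbf I-\gamma\mathbf W$ and the best constant $\gamma$. Its rate is [18]
$$p_0=1-\Big(\frac{\beta-\rho}{\beta+\rho}\Big)^2=(4+o(1))\frac\rho\beta.$$
The gain from compression is $p^*/p_0$ per step and $p^*/(\delta p_0)$ per transmitted coordinate.

**Corollary 2.** *For fixed $\delta$, along any sequence of networks with $\rho/\beta\to0$,*
$$\limsup\frac{p^*}{p_0}\le\min\Big\{2\alpha,\frac1\alpha\Big\}\le\sqrt2,$$
$$\limsup\frac{p^*}{\delta p_0}\le\min\Big\{1+\alpha,\frac{1+\alpha}{2\alpha^2}\Big\}\le1+\frac1{\sqrt2}.$$
*On hypercubes both ratios converge to the middle expressions. For $\delta=2\sqrt2-2$ their limits are $\sqrt2$ and $1+1/\sqrt2$.*

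*Proof.* By (8), $p^*/p_0=(1+o(1))\gamma^*\beta/2$. Apply (6), the hypercube limit, and $\delta=2\alpha/(1+\alpha)$. Each minimum is largest at $\alpha=1/\sqrt2$. ∎

**Remark 3 (Impact of $\delta$).** The bound of [1] worsens whenever $\delta$ decreases, but the optimal rate does not. Compressed gossip needs fewer steps than the benchmark on large hypercubes when $2/3<\delta<1$, and on long even rings when $3-\sqrt5<\delta<1$. In contrast, the limiting gain per coordinate is at most $2/(2-\delta)$ for all networks. Keeping one coordinate in a hundred gains at most about half a percent.

### B. Local Drift

The network enters the C-DFL bound of [1] through an estimate of local drift, namely Lemma 10 there. We consider its hypothesis: the learning rate $\eta$ is constant, and the stochastic gradients satisfy $\sum_i\mathbb E\|\mathbf g^{(i)}\|^2\le NG^2$ in every local step.

Let $\mathbf X_t$ be the model matrix just before communication step $t$. Define
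$$\mathcal D(\gamma)=\sup\ \limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E\|\mathbf X_t(\mathbf I-\mathbf J)\|_{\rm F}^2,$$
where the supremum is over all problems satisfying this hypothesis.

**Proposition 5 (Optimal local drift).** *Under Assumption 1, on every network,*
$$\inf_{0<\gamma<\gamma^*}\mathcal D(\gamma)\ \ge\ \Big(\frac{\eta\tau_1G}{\tau_2\gamma^*\rho}\Big)^2\ \ge\ \Big(\frac{\eta\tau_1G\beta}{(2+\sqrt2)\,\delta\tau_2\,\rho}\Big)^2.\tag{9}$$
*On transitive networks, with $\delta$ and $\tau_2$ fixed and $\rho/\beta\to0$, the first inequality is an equality up to a factor $1+o(1)$.*

*Proof outline.* Constant local gradients aligned with $\mathbf v_2$ give the lower bound. For the upper bound, the contribution of compression noise stays bounded as the gap closes. See Appendix D. ∎

The product $\delta\tau_2$ is the traffic per node and round, measured in full models. The last bound in (9) depends on $\delta$ and $\tau_2$ only through this product. Spending a fixed budget on more steps with sparser messages cannot evade it.

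## VI. Numerical Example and Discussion

The ring in [1] has ten nodes and weights $1/3$, so $\beta=4/3$ and $\rho\approx0.127$. The table evaluates the step size formula of [1], Remark 1, and equation (7). No simulation is involved.

| $\delta$ | Step size prescribed in [1] | Threshold, shared randomness | Threshold $\gamma^*$ |
|---|---|---|---|
| 0.8 | 0.0015 | 1.000 | 1.556 |
| 0.6 | 0.0011 | 0.643 | 1.168 |
| 0.5 | 0.0009 | 0.500 | 0.944 |

In each row, $\gamma^*$ exceeds the prescribed step size by a factor of more than 1000. The experiments in [1] use $\gamma=1$ and report good behavior of randomized gossip at $\delta=0.8$ and degraded behavior at $\delta=0.6$. If the nodes draw independently, this is consistent with the table, since $\gamma^*$ crosses one near $\delta=0.525$. Those experiments train neural networks, so Proposition 3 does not apply to them directly.

Our results concern expected squared error, and almost sure convergence can behave differently. With $\mathbf C=\mathbf J$ and $\gamma=1$, randomized gossip reaches exact consensus once all nodes transmit twice in a row. Yet it diverges in mean square when $\delta<2/3$ and $N$ is large.

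The limits are also specific to (1) with a constant $\gamma$. They do not cover time-varying step sizes or separate compression on each edge as in [4].

## VII. Conclusion

We have determined the exact mean-square stability threshold of C-DFL with random sparsification or randomized gossip on every network. The threshold also determines the optimal consensus rate when the spectral gap is small. The published step size can be enlarged by orders of magnitude. Even so, the resulting saving over tuned uncompressed gossip is asymptotically at most $1+1/\sqrt2$, and this constant is sharp.

## References

[1] W. Liu, L. Chen, and W. Zhang, "Decentralized federated learning: Balancing communication and computing costs," arXiv:2107.12048, 2021.

[2] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," ICML, 2019.

[3] J. Zhang, K. You, and L. Xie, "Innovation compression for communication-efficient distributed optimization with linear convergence," *IEEE Trans. Autom. Control*, 2023.

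[4] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, and S. U. Stich, "A linearly convergent algorithm for decentralized optimization: Sending less bits for free!" AISTATS, 2021.

[5] M. T. Toghani and C. A. Uribe, "Scalable average consensus with compressed communications," American Control Conference, 2022.

[6] H. Zhou, X. Wang, C. Yao, M. Song, and Y. Wan, "Revisiting decentralized online convex optimization with compressed communication," arXiv:2607.01665, 2026.

[7] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

[8] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

[9] S. Yang, W. Yang, W. Jiang, and L. Zhang, "Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds," arXiv:2601.04907, 2026.

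[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[12] J. Lu and R. E. Skelton, "Mean-square small gain theorem for stochastic control: Discrete-time case," *IEEE Trans. Autom. Control*, 2002.

[13] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, 2005.

[14] J. Wang and N. Elia, "Distributed averaging under constraints on information exchange: Emergence of Lévy flights," *IEEE Trans. Autom. Control*, 2012.

[15] J. Wu, Z. Meng, T. Yang, G. Shi, and K. H. Johansson, "Sampled-data consensus over random networks," arXiv:1503.06714, 2015.

[16] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory of Computing Systems*, 1998.

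[17] S. U. Stich, "Local SGD converges fast and communicates little," ICLR, 2019.

[18] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, 2004.

## Appendix A: Proof of Proposition 1

### A. Preliminaries

Put $\mathbf A=\gamma\mathbf W$ and $S=(\mathbf X,\hat{\mathbf X})$. The matrix compressed in (1) is the *innovation* $\mathbf Z=\mathbf X-\hat{\mathbf X}(\mathbf I+\mathbf A)$. Write $Q(\mathbf Z)=\delta\mathbf Z+\boldsymbol\Xi$. Given the past, the columns of $\boldsymbol\Xi$ are independent and centered, with
$$\mathbb E\|\boldsymbol\xi^{(i)}\|^2=\delta(1-\delta)\|\mathbf z^{(i)}\|^2.\tag{10}$$
From (1),
$$\hat{\mathbf X}^+=\hat{\mathbf X}+Q(\mathbf Z),\qquad \mathbf Z^++\hat{\mathbf X}^+\mathbf A=\mathbf Z-Q(\mathbf Z).\tag{11}$$

We have $S^+=\mathcal TS+(\mathbf 0,\boldsymbol\Xi)$ for a linear map $\mathcal T$. Along $\mathbf v_m$, with $a=\gamma\omega_m$, this map acts by
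$$T_a=\begin{pmatrix}1&-a\\ \delta&1-\delta-\delta a\end{pmatrix}.$$
Its characteristic polynomial is $\chi_a(z)=(z-1)^2+\delta((1+a)z-1)$, whose roots satisfy
$$z_1z_2=1-\delta,\qquad(1-z_1)(1-z_2)=\delta a.\tag{12}$$

Let $r_0$ be the largest modulus of a root over $m\ge2$. Then $r_0\ge\sqrt{1-\delta}$. Since $\chi_a(1)=\delta a$ and $\chi_a(-1)=4-2\delta-\delta a$, we have $r_0<1$ exactly when $\gamma\beta<2/\alpha$. Along $\mathbf v_1$, the map $\mathcal T$ multiplies the innovation by $1-\delta<r_0$. So the innovation of $\mathcal T^tS$ is $\mathcal O(r^t)$ for every $r>r_0$.

Noise $\boldsymbol\Xi$ contributes $\boldsymbol\Xi h_t(\mathbf A)$ to the innovation $t\ge1$ steps later, where
$$h_t(a)=(1,-1-a)\,T_a^{t-1}\binom01,\qquad \sum_{t\ge1}h_t(a)z^{-t}=\frac{1-(1+a)z}{\chi_a(z)}.\tag{13}$$
A common root of the numerator and denominator would equal $1$. Hence there is none when $a>0$.

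### B. A Supporting Lemma

**Lemma 1.** *For $a,b\in[0,2/\alpha)$,*
$$\delta(1-\delta)\sum_{t\ge1}h_t(a)h_t(b)=\Psi(\phi(a,b)).$$

*Proof.* Let $y_0=h_0=0$ and $q_t=\delta h_t+\mathbb 1\{t=0\}$. By (11), the sequence $h_t=h_t(a)$ is generated by
$$y_{t+1}=y_t+q_t,\qquad h_{t+1}+ay_{t+1}=h_t-q_t.$$
Use primes for the sequences belonging to $b$. All these sequences decay geometrically; for $a=0$ we have $y_t=-h_t=(1-\delta)^{t-1}$ for $t\ge1$. With sums over $t\ge0$, put
$$H=\sum h_th_t',\quad P=\sum y_ty_t',\quad S_1=\sum y_th_t',\quad S_2=\sum h_ty_t',$$
$$E=\sum q_tq_t'=\delta^2H+1,\qquad D=2\delta H-E.$$
Multiply each recursion for $a$ by each recursion for $b$, and sum over $t$. This gives
$$\delta(S_1+S_2)=-E,\qquad \delta S_1+bP=\delta S_2+aP=\delta H-E,\qquad aS_1+bS_2+abP=-D.$$
Eliminating $S_1$ and $S_2$ yields
$$(a+b)P=D,\qquad \delta D=(a+b)(E-\delta H)+(2-\delta)abP.$$
By the definitions of $D$ and $E$,
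$$\delta H=\frac{1+D}{2-\delta},\qquad E-\delta H=\frac{1-(1-\delta)D}{2-\delta}.$$
If $a=b=0$, then $D=0$. Otherwise, substitution gives
$$D\big[\delta(2-\delta)(a+b)+(1-\delta)(a+b)^2-(2-\delta)^2ab\big]=(a+b)^2.$$
The bracket equals $(1+\alpha)^{-2}[4\alpha(a+b)+(a-b)^2-\alpha^2(a+b)^2]$. In both cases, therefore, $D=(1+\alpha)^2\phi/(1-\alpha^2\phi)$. Finally,
$$\delta(1-\delta)H=\tfrac{1-\alpha}2(1+D)=\Psi(\phi).\qquad∎$$

### C. Proof of Proposition 1

*Part 1.* For $R>r_0^2$ define
$$\mathbf M(R)=\delta(1-\delta)\sum_{t\ge1}R^{-t}\,h_t(\mathbf A)\circ h_t(\mathbf A).$$
This matrix is symmetric and entrywise nonnegative. It is irreducible because $h_1(\mathbf A)=-\mathbf I-\mathbf A$. Its norm is continuous and strictly decreasing in $R$, and tends to zero as $R\to\infty$. Moreover,
$$\mathbf 1^\top\mathbf M(R)\mathbf 1=\delta(1-\delta)\sum_m\sum_{t\ge1}R^{-t}h_t(\gamma\omega_m)^2.$$
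For some $m\ge2$, the function in (13) has a pole of modulus $r_0$, so $r_0^{-t}h_t(\gamma\omega_m)$ does not tend to zero. The series therefore diverges at $R=r_0^2$, and $\|\mathbf M(R)\|\to\infty$ as $R\downarrow r_0^2$.

Consequently there is a unique $R=R(\gamma)>r_0^2$ with $\|\mathbf M(R)\|=1$. By the Perron–Frobenius theorem, $\mathbf M(R)\boldsymbol\pi=\boldsymbol\pi$ for a vector $\boldsymbol\pi$ with positive entries.

Let $\bar{\mathbf Z}_t$ be the innovation of $\mathcal T^tS$, and set
$$\Phi(S)=\sum_{t\ge0}R^{-t}\sum_i\pi_i\|\bar{\mathbf z}_t^{(i)}\|^2.$$
If $\Phi(S)=0$, then $\bar{\mathbf Z}_0=\bar{\mathbf Z}_1=\mathbf 0$. By (11), this forces $\hat{\mathbf X}\mathbf A=\mathbf 0$ and $\mathbf X=\hat{\mathbf X}$, so $e=0$. Conversely, a state with $e=0$ is fixed and has zero innovation. Thus $\Phi$ and $e$ are positive semidefinite forms with the same kernel, and each is bounded by a multiple of the other.

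Shifting the time index and using (10), we obtain
$$\Phi(\mathcal TS)=R\Phi(S)-R\sum_i\pi_i\|\mathbf z^{(i)}\|^2,$$
$$\mathbb E\,\Phi(\mathbf 0,\boldsymbol\Xi)=R\sum_i(\mathbf M(R)\boldsymbol\pi)_i\|\mathbf z^{(i)}\|^2.$$
The cross term in $\Phi(S^+)$ has mean zero. Adding the two identities proves (5).

*Part 2.* If $\gamma\beta\ge2/\alpha$, then $R(\gamma)>r_0^2\ge1$. Suppose now that $\gamma\beta<2/\alpha$. Expanding $h_t(\mathbf A)$ in eigenvectors and applying Lemma 1 shows that $\mathbf M(1)$ is the matrix (4). So $R(\gamma)-1$ has the sign of $\Lambda(\gamma)-1$.

For a unit vector $\boldsymbol\theta$, put $\boldsymbol\Theta=\operatorname{diag}(\boldsymbol\theta)$ and $\nu_{mn}=(\mathbf v_m^\top\boldsymbol\Theta\mathbf v_n)^2$. These weights sum to $\|\boldsymbol\Theta\|_{\rm F}^2=1$, and
$$\Lambda(\gamma)=\max_{\|\boldsymbol\theta\|=1}\sum_{m,n}\nu_{mn}\Psi\big(\phi(\gamma\omega_m,\gamma\omega_n)\big).\tag{14}$$
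By (3), $\phi(\gamma\omega_m,\gamma\omega_n)$ strictly increases with $\gamma$ unless $m=n=1$. Also $\nu_{11}=(\frac1N\sum_i\theta_i)^2\le1/N$. Hence the continuous function $\Lambda$ is strictly increasing.

As $\gamma\to0$, it tends to $\Psi(0)<1$. Taking $\boldsymbol\theta=\mathbf 1/\sqrt N$ gives $\Lambda(\gamma)\ge\Psi(\gamma\beta/2\alpha)/N$, which tends to infinity as $\gamma\beta\to2/\alpha$. This proves part 2. ∎

## Appendix B: Proof of Proposition 2

*Lower bound.* At $\gamma\beta=2\alpha$, every value of $\phi$ in (14) is at most one. The maximum is attained at a positive Perron vector, for which $\nu_{11}>0$. Since $\Psi(0)<1$, we get $\Lambda(\gamma)<1$.

*Upper bound.* We already know that $\gamma^*\beta<2/\alpha$. It remains to prove $\Lambda(\gamma)\ge1$ when $\gamma\beta=4\alpha<2/\alpha$.

The matrix $\mathbf B=\mathbf A/(2\alpha)$ is a Laplacian with edge weights $b_{ij}=\gamma c_{ij}/(2\alpha)\ge0$. Denote its eigenvalues by $\lambda_m$, so that $\lambda_N=2$. With $s_{mn}=(\lambda_m+\lambda_n)/2$ and $q_{mn}=(\lambda_m-\lambda_n)^2/4$, equation (3) becomes
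$$\phi(\gamma\omega_m,\gamma\omega_n)=\frac{s_{mn}^2}{s_{mn}+q_{mn}},$$
where $0/0$ is read as zero. For any unit vector $\boldsymbol\theta$, the averages of $s_{mn}$ and $q_{mn}$ under $\nu$ are sums over unordered edges:
$$\bar s=\operatorname{tr}(\mathbf B\boldsymbol\Theta^2)=\sum_{\{i,j\}}b_{ij}(\theta_i^2+\theta_j^2),$$
$$\bar q=\tfrac14\|\mathbf B\boldsymbol\Theta-\boldsymbol\Theta\mathbf B\|_{\rm F}^2=\tfrac12\sum_{\{i,j\}}b_{ij}^2(\theta_i-\theta_j)^2.$$
Jensen's inequality for $\Psi$, followed by the Cauchy–Schwarz inequality, gives
$$\Lambda(\gamma)\ge\Psi\Big(\frac{\bar s^2}{\bar s+\bar q}\Big).$$
It suffices to find $\boldsymbol\theta$ with $\bar s^2\ge\bar s+\bar q$.

*Case 1: all $b_{ij}\le1$.* Take $\theta_i=|v_{N,i}|$. Then
$$\bar s-\bar q\ge\tfrac12\sum_{\{i,j\}}b_{ij}(\theta_i+\theta_j)^2\ge\tfrac12\mathbf v_N^\top\mathbf B\mathbf v_N=1.$$
Therefore $\bar s^2\ge(\bar s-\bar q)(\bar s+\bar q)\ge\bar s+\bar q$.

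*Case 2: the heaviest edge has weight $b>1$.* Let $\boldsymbol\theta$ equal $1/\sqrt2$ at its endpoints and zero elsewhere. Let $x$ be the total weight of the other edges meeting these endpoints. Then $\bar s=b+x/2$ and $\bar q\le bx/4$. Hence $\bar s(\bar s-1)\ge bx/2\ge\bar q$. ∎

## Appendix C: Proof of Proposition 3

### A. Preliminaries

Let $\mathbf u=\mathbf X\mathbf 1/N$, which communication preserves. At the start of round $k$, put $U_k=\mathbb E\|\mathbf u-\mathbf w^*\|^2$ and $P_k=\mathbb E\Phi(S)$. The learning rates are bounded in both parts, and we take $\bar\eta\le1$. Below, $c$ denotes constants independent of $k$ and $\bar\eta$.

Smoothness bounds each gradient by $c(1+\|\mathbf w-\mathbf w^*\|)$. By induction over the $\tau_1$ local steps, the displacement $\mathbf D$ of the models at any point of the local stage satisfies
$$\mathbb E\|\mathbf D\|_{\rm F}^2\le c\eta_k^2(1+U_k+P_k).\tag{15}$$
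In particular, all second moments are finite. Since $(\mathbb E\Phi)^{1/2}$ is a seminorm, (5) and (15) give
$$\big|\sqrt{P_{k+1}}-R^{\tau_2/2}\sqrt{P_k}\big|\le c\eta_k\big(1+\sqrt{U_k}+\sqrt{P_k}\big),\tag{16}$$
$$\sqrt{U_{k+1}}\le\sqrt{U_k}+c\eta_k\big(1+\sqrt{U_k}+\sqrt{P_k}\big).\tag{17}$$

### B. Convergence

Let $R<1$ and $s_k=\mu\tau_1\eta_k=4/(k+k_0)$. By (16) and Young's inequality, there is $q<1$ such that, for large $k$,
$$P_{k+1}\le qP_k+cs_k^2(1+U_k).\tag{18}$$

After round $k$, the average minus $\mathbf w^*$ equals $\mathbf m-\eta_k\mathbf b-\eta_k\mathbf n$, with the following terms.

- The vector $\mathbf m=\mathbf u-\eta_k\tau_1\nabla F(\mathbf u)-\mathbf w^*$ satisfies $\|\mathbf m\|\le(1-s_k)\|\mathbf u-\mathbf w^*\|$ once $\eta_k\tau_1\le1/L$.
- The vector $\mathbf n$ is the sum of the node-averaged gradient noises. It is centered given the start of the round, and $\mathbb E\|\mathbf n\|^2\le\tau_1\sigma^2/N$.
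- The vector $\mathbf b$ is the sum of $\frac1N\sum_i[\nabla F_i(\mathbf w^{(i)})-\nabla F_i(\mathbf u)]$ over the local steps. By smoothness and (15), $\mathbb E\|\mathbf b\|^2\le c(P_k+s_k^2(1+U_k))$.

Expand the square and use $2\eta_k|\langle\mathbf m,\mathbf b\rangle|\le s_k\|\mathbf m\|^2+\eta_k^2\|\mathbf b\|^2/s_k$. For large $k$,
$$U_{k+1}\le(1-s_k)U_k+\frac{2s_k^2\sigma^2}{\mu^2N\tau_1}+cs_k\big(P_k+s_k^2(1+U_k)\big).\tag{19}$$
Adding (18) and (19) gives $U_{k+1}+P_{k+1}\le U_k+P_k+cs_k^2$ for large $k$. So $U_k$ is bounded, and (18) then gives $P_k=\mathcal O(k^{-2})$.

Put $n=k+k_0$ and $V=32\sigma^2/(\mu^2N\tau_1)$. Then (19) becomes
$$U_{k+1}\le(1-4/n)U_k+V/n^2+\mathcal O(n^{-3}).$$
Multiplying by $n(n-1)(n-2)(n-3)$ and telescoping gives $U_K\le V/(3K)+\mathcal O(K^{-2})$. The error equals $U_K+\mathcal O(P_K)$, which proves part 1.

### C. Divergence

Let $R>1$. We have $P_0>0$ because $\mathbf X\ne\hat{\mathbf X}$ initially. Put $\Gamma=(1+\sqrt{U_0})/\sqrt{P_0}$ and $r=(1+R^{\tau_2/2})/2>1$. Choose $\bar\eta$ so that
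$$c\bar\eta(1+\Gamma)\le(r-1)\min\{1,\Gamma\}.$$
If $1+\sqrt{U_k}\le\Gamma\sqrt{P_k}$, then (16) and (17) give
$$\sqrt{P_{k+1}}\ge r\sqrt{P_k},\qquad1+\sqrt{U_{k+1}}\le r\Gamma\sqrt{P_k}\le\Gamma\sqrt{P_{k+1}}.$$
By induction, $P_k\ge r^{2k}P_0$.

It remains to transfer this growth to the models. With $\mathbf X^*=\mathbf w^*\mathbf 1^\top$, equation (2) implies
$$\mathbb E\|\hat{\mathbf X}^+-\mathbf X^*\|_{\rm F}^2=(1-\delta)\mathbb E\|\hat{\mathbf X}-\mathbf X^*\|_{\rm F}^2+\delta\,\mathbb E\|\mathbf X^+-\mathbf X^*\|_{\rm F}^2.$$
So the error of the public copies never exceeds the maximum of its initial value and the model errors so far. Since $\Phi(S)\le c(\|\mathbf X-\mathbf X^*\|_{\rm F}^2+\|\hat{\mathbf X}-\mathbf X^*\|_{\rm F}^2)$, part 2 follows. ∎

## Appendix D: Proofs of Propositions 4 and 5

### A. Supporting Lemmas

**Lemma 2.** *For $\epsilon\in(0,1)$, $\Lambda((1-\epsilon)\gamma^*)\le1-\epsilon/4$.*

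*Proof.* Let $a=\gamma^*\omega_m$ and $b=\gamma^*\omega_n$. By (6), $(a-b)^2\le4\alpha(a+b)$. Hence (3) gives
$$\phi((1-\epsilon)a,(1-\epsilon)b)\le\frac{2\phi(a,b)}{1+(1-\epsilon)^{-1}}\le(1-\epsilon/2)\phi(a,b).$$
Convexity and $\Psi(0)\le1/2$ give $\Psi((1-\epsilon/2)x)\le(1-\epsilon/2)\Psi(x)+\epsilon/4$. Insert this in (14) and use $\Lambda(\gamma^*)=1$. ∎

Besides $h_t$, we need three other responses:
$$f_t(a)=(T_a^t)_{11},\qquad\tilde f_t(a)=(T_a^{t-1})_{12},\qquad\tilde h_t(a)=(1,-1-a)\,T_a^t\binom10.$$

**Lemma 3.** *Fix $\delta$ and $\bar a<2/\alpha$. There are $c_0,c_1>0$ such that, for all $a\in[0,\bar a]$ and with $\ell_t(a)=c_1(e^{-c_0t}+ae^{-at})$,*
$$|h_t(a)|,\ |\tilde h_t(a)|,\ |\tilde f_t(a)|\le\ell_t(a),\qquad|f_t(a)|\le e^{-at}+\ell_t(a).$$
*Moreover, the larger root of $\chi_a$ is $1-a+\mathcal O(a^2)$ as $a\to0$.*

*Proof.* The eigenvalues $1$ and $1-\delta$ of $T_0$ are simple. For small $a$, the roots and spectral projections of $T_a$ are therefore real and smooth in $a$. By (12), $1-z_1=\delta a/(1-z_2)$ and $z_2=(1-\delta)/z_1$. Thus $0<z_1\le1-a$ and $z_1=1-a+\mathcal O(a^2)$. For all $a$ below some $a_0>0$, it follows that
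$$T_a^t=z_1^t\begin{pmatrix}1&0\\1&0\end{pmatrix}+\mathcal O(ae^{-at}+e^{-c_0t}).$$
This gives the four bounds. For $a\in[a_0,\bar a]$, the matrices $T_a$ form a compact family with spectral radii below one. Their powers therefore decay at a uniform exponential rate. ∎

### B. Proof of Proposition 4

Only $\gamma<\gamma^*$ matters for the supremum. Let $z_1,z_2$ be the roots for $a=\gamma\rho$, with $|z_2|\le|z_1|$. By (12), $|z_2|\le\sqrt{1-\delta}\le1-\delta/2$, so $|1-z_1|\le2\gamma\rho$. Since $R(\gamma)>|z_1|^2$,
$$1-R(\gamma)\le4\gamma\rho\le4\gamma^*\rho\le16\delta\rho/\beta.$$
If $\rho/\beta\to0$, then $\gamma^*\rho\to0$ by (6). The expansion of $z_1$ in Lemma 3 then gives $p^*\le(2+o(1))\gamma^*\rho$.

For the converse, fix $\epsilon\in(0,1)$ and take $\gamma=(1-\epsilon)\gamma^*$ and $p=2(1-\epsilon)\gamma\rho$. Apply Lemma 3 with $\bar a=2(1-\epsilon)/\alpha$. The series for $\mathbf M(e^{-p})-\mathbf M(1)$ has symmetric, entrywise nonnegative terms. Its row sums are at most
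$$\max_m\sum_{t\ge1}(e^{pt}-1)h_t(\gamma\omega_m)^2.$$
Use $e^{pt}-1\le pte^{pt}$ and $\sum_{t\ge1}te^{-xt}\le x^{-2}$. Each nonzero $a=\gamma\omega_m$ satisfies $2a-p\ge2\epsilon a$. Once $p\le c_0$, the row sums are therefore at most
$$2c_1^2p\,\big(c_0^{-2}+(2\epsilon)^{-2}\big)=o(1).$$
In particular the series converges, so $e^{-p}>r_0^2$.

By Lemma 2, $\|\mathbf M(e^{-p})\|<1$ whenever $\rho/\beta$ is below a constant depending only on $\delta$ and $\epsilon$. Then $R(\gamma)<e^{-p}$, and
$$p^*\ge(2-o(1))(1-\epsilon)^2\gamma^*\rho.$$
Letting $\epsilon\to0$ proves (8). ∎

### C. Proof of Proposition 5

Let $\mathbf D_s$ be the local displacement just before communication step $s$. It vanishes unless $\tau_2$ divides $s$. Include the initial models in $\mathbf D_0$. By linearity,
$$\mathbf X_t=\sum_{s\le t}\mathbf D_sf_{t-s}(\mathbf A)+\sum_{s<t}\boldsymbol\Xi_s\tilde f_{t-s}(\mathbf A),\tag{20}$$
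$$\mathbf Z_t=\sum_{s\le t}\mathbf D_s\tilde h_{t-s}(\mathbf A)+\sum_{s<t}\boldsymbol\Xi_sh_{t-s}(\mathbf A).\tag{21}$$

*Lower bound.* Take $F_i(\mathbf w)=G\sqrt N\,v_{2,i}\,w_1$ with exact gradients, and let $a=\gamma\rho$. For $\gamma<\gamma^*$,
$$\sum_{t\ge0}f_t(a)=\big((I-T_a)^{-1}\big)_{11}=1+1/a.$$
By (20), the time average of the first coordinate of $\mathbb E\mathbf X_t\mathbf v_2$ tends to $-\eta\tau_1G\sqrt N(1+1/a)/\tau_2$. Jensen's inequality gives the first bound in (9). The second follows from
$$\gamma^*\beta\le\min\{4\alpha,2/\alpha\}\le(2+\sqrt2)\delta.$$

*Upper bound.* Take $\gamma=(1-\epsilon)\gamma^*$ and $a=\gamma\rho$, and write $\|\mathbf Z\|_T^2=\frac1T\sum_{t<T}\mathbb E\|\mathbf Z_t\|_{\rm F}^2$. Constants $c$ now depend only on $\delta$ and $\epsilon$. Note that $\sum_t\ell_t(\gamma\omega_m)\le c$ for all $m$.

Young's convolution inequality in each eigendirection bounds the first sum in (21) by $c\|\mathbf D\|_T$. The noises from different steps and nodes are orthogonal. On a transitive network every row of $\mathbf M(1)$ sums to $\Lambda(\gamma)$, so (10) bounds the second sum by $\sqrt{\Lambda(\gamma)}\,\|\mathbf Z\|_T$. Lemma 2 now gives $\|\mathbf Z\|_T\le c\|\mathbf D\|_T$. By the same orthogonality and Lemma 3, the noise sum in (20) has norm at most $c\|\mathbf D\|_T$.

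For the first sum in (20) and $m\ge2$, use $|f_t(\gamma\omega_m)|\le e^{-at}+\ell_t(\gamma\omega_m)$. The array $e^{-a(t-s)}$, restricted to $s\le t$ with $\tau_2\mid s$, has row sums at most $1+1/(a\tau_2)$ and column sums at most $1+1/a$. Schur's test gives
$$\|\mathbf X(\mathbf I-\mathbf J)\|_T\le\Big[\sqrt{\big(1+\tfrac1a\big)\big(1+\tfrac1{a\tau_2}\big)}+c\Big]\|\mathbf D\|_T.$$
Finally, $\limsup_T\|\mathbf D\|_T^2\le N\eta^2\tau_1^2G^2/\tau_2$, and $a\to0$ as $\rho/\beta\to0$. Therefore
$$\mathcal D(\gamma)\le(1+o(1))\Big(\frac{\eta\tau_1G}{(1-\epsilon)\tau_2\gamma^*\rho}\Big)^2.$$
Letting $\epsilon\to0$ completes the proof. ∎
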